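\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Deterministic Mechanisms with Polynomial Advice\\ for Norm Knapsack Problems with Public Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex-demand knapsack problem of Yu and Chau limits the Euclidean length of a sum of planar power demands. Limits on heating and line losses lead to the same problem in unbounded dimension. We study it for the $\ell_p$ norm, for any fixed integer $p\ge2$, with public nonnegative demand vectors and private values. Let $\tau_p$ be the mean of the Poisson variable whose $p$th moment is $1$, so that $\tau_2=(\sqrt5-1)/2\approx0.618$ and $\tau_3=\sqrt2-1$.

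We give a deterministic truthful $(\tau_p-\epsilon)$-approximation mechanism that runs in polynomial time with polynomial advice. The advice is a string that depends only on the input length. Every string yields a truthful and feasible mechanism. Except with exponentially small probability, a random string yields the stated ratio on all inputs at once. We do not know how to construct such a string deterministically in polynomial time. For $p=2$ the result extends to every convex quadratic constraint with nonnegative coefficients, where the previous deterministic mechanism, which needs no advice, guarantees about $0.086$. We also show that a ratio of $\tau_p+\epsilon$ is NP-hard even without incentives. Hence our ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{abstract}

\section{Introduction}

In an alternating current (AC) system, a power demand is a complex number, and a generator limits the magnitude of the total demand it serves. Yu and Chau \cite{YC} modeled the resulting allocation task as the {\em complex-demand knapsack problem} ({\sc C-KP}). For demands in the first quadrant, they gave a deterministic truthful mechanism with approximation ratio $1/2-\epsilon$.

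Several other limits in a power system bound the length of a vector with many more than two coordinates. At nominal voltage, the heat produced in a cable over a day is proportional to the sum, over time slots, of the squared apparent power. Likewise, the loss in a radial feeder is approximately a weighted sum, over lines, of the squared apparent power. This leads to the {\em norm knapsack problem} ({\sc N-KP}). Each agent has a nonnegative demand vector and a value. We select agents of maximum total value, subject to a bound on the $\ell_p$ norm of their total demand. The dimension is part of the input. We take the demands to be known to the operator, as with registered equipment, and the values to be private.

A deterministic mechanism is truthful only if its allocation rule is {\em monotone}: a winner who raises his bid must still win. In fixed dimension, one can ensure this by optimizing exactly over a restricted family of solutions. In unbounded dimension, the best algorithms round a fractional solution, and the two usual ways of doing so deterministically both run into trouble. If each agent has a fixed rounding threshold, some bid vectors are correlated with the thresholds and are rounded badly. If the rounding adapts to the bids, an agent's own bid can change it against him.

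We remove this obstacle by letting each agent's threshold depend on the bids of all the {\em other} agents. Monotonicity is then automatic. The work lies in choosing exponentially many thresholds so that every bid vector is rounded well, while each threshold remains computable in polynomial time.

\smallskip
\noindent{\bf Related Work\ }
Chau, Elbassioni and Khonji \cite{CEK} gave a PTAS for {\sc C-KP}, which is truthful when the phase angles stay a constant below $\pi/2$. Elbassioni and Nguyen \cite{EN} gave a PTAS in every fixed dimension. Aleman Espinosa, Ibrahimpur and Swamy \cite{AIS} study other norm budgets. In their knapsack problem, distinct items occupy distinct coordinates.

The closest work is by Klimm, Pfetsch, Raber and Skutella \cite{KPRS}. They consider a public constraint $x^\top Wx\le B$, with $W$ nonnegative and positive semidefinite, and private values. They give a $(\sqrt5-1)/2$-approximation without incentives, a monotone algorithm with ratio about $0.086$, and NP-hardness above $91/92$. Our relaxation generalizes theirs, and our last rounding step is theirs.

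Randomized rounding has been made truthful in expectation in many settings \cite{APTT,LS}. For digital goods, Aggarwal et al.\ \cite{AFGHIS} connected derandomization with hat-guessing puzzles, and Ben-Zwi, Newman and Wolfovitz \cite{BNW} used the Lov\'asz local lemma for this purpose. The general constructions in these two papers take exponential time. We take the hat-guessing viewpoint from them. We make it efficient with Beck's algorithmic local lemma \cite{Beck}, evaluated locally as in \cite{RTVX,ARVX}, and we fix the random bits as in Adleman's theorem \cite{Adleman}.

Treating a few large demands exactly, and discarding others to gain slack, follows Dobzinski and Nisan \cite{DN}. Poisson moments govern the approximability of related minimization problems \cite{MS,PG}. Our hardness proof, like that of \cite{PG}, builds on Feige's partition systems \cite{Feige}.

\smallskip
\noindent{\bf Our Results\ }
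Throughout, $p\ge2$ is a fixed integer, $\epsilon>0$ is fixed, and demands are public.

In Section~\ref{sec:alg}, we construct a fractional allocation rule in which an agent's fraction rises from $0$ to almost $1$ as his bid grows by a constant factor. It gives a polynomial-time $(\tau_p-\epsilon)$-approximation for {\sc N-KP}, without advice and without incentives.

Section~\ref{sec:mon} contains the main result: a deterministic truthful $(\tau_p-\epsilon)$-approximation mechanism that runs in polynomial time with polynomial advice. Drawing the advice at random gives a universally truthful mechanism that needs no advice. Its guarantee survives even if the instance and the bids are chosen after the random bits are published.

In Section~\ref{sec:hard}, we prove that $\tau_p+\epsilon$ is NP-hard to achieve. Thus, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, deterministic truthfulness does not lower the approximation threshold of {\sc N-KP} for polynomial-size circuits. Section~\ref{sec:quad} extends the results to the model of \cite{KPRS}.

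\section{Preliminaries}

\subsection{The Knapsack Problem}

Let $K$ be a set of $n$ agents. Agent $k$ has a public demand $d_k\in\mathbb{Z}_{\ge0}^m$ and a private value $v_k\in\{1,\dots,V\}$. Given an integer capacity $B$, the problem is
\[
\mbox{({\sc N-KP})}\qquad \max_{x\in\{0,1\}^K}\ v\cdot x
\quad\mbox{subject to}\quad
\Phi(x):=\sum_{j=1}^m\Big(\sum_{k\in K}d_{kj}x_k\Big)^p\le B .
\]
The case $p=m=2$ is {\sc C-KP}. We discard agents who are infeasible on their own. An {\em instance} consists of the public data, including $V$ in binary, and $N$ denotes a bound on its encoding length. We write $\one_S$ for the indicator vector of $S$, $e_k$ for a unit vector, and $\OPT(v)$ for the optimum.

Replacing every positive power $x_k^i$ in $\Phi$ by $x_k$ gives a multilinear polynomial $f$ of degree at most $p$ with nonnegative coefficients. If $X$ has independent $0/1$ coordinates with mean vector $y$, then $f(y)=\E\,\Phi(X)$. We abbreviate $f(\one_S)$ to $f(S)$.

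For a feasible set $H$, define
\[
R_H=B-f(H)+\tfrac12,\qquad f_H(y)=\frac{f(y\vee\one_H)-f(H)}{R_H},
\]
where $y\vee\one_H$ is $y$ with the coordinates in $H$ set to $1$. Then $f_H$ is a multilinear polynomial in the coordinates outside $H$, with nonnegative coefficients and no constant term. In particular, $f_H(\lambda y)\le\lambda^pf_H(y)$ for $\lambda\ge1$. By integrality, $H\cup S$ is feasible whenever $f_H(\one_S)\le1$. An agent $k\notin H$ is {\em $\delta$-small for $H$} if $f_H(e_k)\le\delta$.

\subsection{Approximation Algorithms and Advice}

The $r$th moment of a Poisson variable with mean $t$ is
\[
M_r(t)=\sum_{\mathcal P}t^{|\mathcal P|},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$. Let $\tau=\tau_p\in(0,1)$ be the positive root of $M_p(t)=1$. For example, $M_2(t)=t+t^2$ and $M_3(t)=t+3t^2+t^3$. Since a Poisson variable is integer-valued, $M_r(\tau)\le1$ for $1\le r\le p$.

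A {\em $\rho$-approximation} returns a feasible set of value at least $\rho\,\OPT(v)$. An algorithm {\em with polynomial advice} also reads a string of length $\poly(N)$, which is the same for all instances of size at most $N$ and all bids. Polynomial time with polynomial advice is equivalent to computation by polynomial-size circuits.

\subsection{Incentive Compatibility}

A mechanism selects agents and charges payments. It is {\em truthful} if bidding $v_k$ always maximizes agent $k$'s utility, which is the value he receives minus his payment. A randomized mechanism is {\em universally truthful} if it is truthful for every outcome of its random bits.

\begin{definition}
An allocation rule is {\em monotone} if a selected agent remains selected whenever he raises his bid and the other bids stay fixed.
\end{definition}

\begin{theorem}[see \cite{LOS}]\label{thm:ic}
Given a monotone rule, charge each selected agent the smallest bid with which he would be selected, and charge the others nothing. The resulting mechanism is truthful, and truthful agents have nonnegative utility.
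\end{theorem}

These payments can be computed by binary search, so it suffices to design a monotone rule.

From now on, $\epsilon=1/q$ for an integer $q\ge10$. The {\em level} of agent $k$ is $b_k=\lfloor\log_{1+\epsilon}v_k\rfloor$, and his rounded value is $u_k=(1+\epsilon)^{b_k}$. Thus $1\le u_k\le v_k$ and $\OPT(u)\ge(1-\epsilon)\OPT(v)$. Our rules depend on the bids only through the {\em profile} $b\in\{0,\dots,\lfloor\log_{1+\epsilon}V\rfloor\}^K$. The {\em line} $(k,b_{-k})$ consists of the profiles obtained from $b$ by varying $b_k$.

\section{Approximation Algorithm for N-KP}\label{sec:alg}

\subsection{Basic Idea}

We enumerate a constant-size set $H$ of agents to be served in full, and serve the small agents fractionally. Since $f_H$ need not be convex, we replace it by a convex upper bound $g_H$. This costs the factor $\tau$.

We enforce the capacity through an exponential penalty. Under a hard constraint, an agent's fraction could stay constant over a long range of bids. Under the penalty, his marginal price changes slowly with his fraction, so the fraction rises quickly with his bid. Section~\ref{sec:mon} depends on this property.

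\subsection{Approximation Algorithm}

The algorithm uses two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:env}
There is a constant $c\ge1$, depending only on $p$, with the following property. For every feasible $H$, there is a convex, nondecreasing, continuously differentiable function $g_H:\R_{\ge0}^K\to\R_{\ge0}$ with $g_H(0)=0$. It ignores the coordinates in $H$, is computable to any precision in polynomial time, and satisfies:
\begin{itemize}
\item[\rm(G1)] $f_H(y)\le g_H(y)$ for $y\in[0,1]^K$;
\item[\rm(G2)] $g_H(\tau\one_S)\le f_H(\one_S)$ for $S\subseteq K\setminus H$;
\item[\rm(G3)] $g_H(\lambda y)\le\lambda^pg_H(y)$ for $\lambda\ge1$;
\item[\rm(G4)] $\partial_kg_H(y+se_k)\le(1+cs^{1/(2p)})\,\partial_kg_H(y)$ for $0\le s\le1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:small}
For every $\nu>0$ there is $\delta>0$, depending only on $\nu$ and $p$, such that if $k$ is $\delta$-small for $H$ and $y\in[0,1]^K$, then
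\[
g_H(y+e_k)-g_H(y)\le\nu(1+g_H(y)),\qquad \partial_kf_H(y)\le\nu(1+f_H(y)).
\]
\end{lemma}

Set $\alpha=1/(pq+1)$ and $\theta=\alpha/(100p)$. Choose integers $\Lambda,w$ and a rational $\eta\in(0,1/8]$ with
\[
\Lambda\ge\frac{16}{\theta},\qquad e^{-\Lambda\alpha/2}\le\theta,\qquad
c(5\eta)^{1/(2p)}\le\frac{\epsilon}{10},\qquad (1+\epsilon)^w-1\ge\frac{4(1+c)}{\theta}.
\]
The algorithm has one more constant parameter $\mu\in(0,\epsilon/10]$. {\em None of the constants above depends on $\mu$.} Take $\delta$ from Lemma~\ref{lem:small} with $\nu=\mu/(4\Lambda)$, and set $\zeta=\min\{\epsilon,\eta\}/n$ and $\xi=\theta\zeta\mu/2$.

A {\em candidate} is a pair $(H,y)$, where $H$ is a nonempty feasible set of at most $q\lceil p/\delta\rceil$ agents and $y\in[0,1]^K$ is supported on the agents that are $\delta$-small for $H$. Define
\[
P_H(y)=\exp\big(\Lambda(g_H(y)-1+\alpha/2)\big),\qquad
F=\max_{(H,y)}\frac{u\cdot(\one_H+y)}{1+P_H(y)},
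\]
where the maximum is over candidates. The {\em deficit} of a candidate is
\[
F\,(1+P_H(y))-u\cdot(\one_H+y),
\]
which is always nonnegative.

\begin{algorithm}[htb]
\caption{${\sf Frac}[b]$}
\begin{algorithmic}[1]
\STATE Find, deterministically, a rational candidate $(H,y)$ with deficit at most $\xi$
\STATE Obtain $x$ from $\one_H+y$ by replacing every coordinate below $\zeta$ with $0$
\STATE Output $H(b)=H$ and $x(b)=x$
\end{algorithmic}
\end{algorithm}

There are polynomially many sets $H$. For each one, the logarithm of the ratio defining $F$ is a concave function on a box, with values and gradients bounded by $2^{\poly(N)}$. The ellipsoid method \cite{GLS} maximizes it to exponentially small additive error in polynomial time. This implements Step~1.

\subsection{Analysis}

\begin{theorem}\label{thm:frac}
Fix a profile $b$, and write $H=H(b)$, $x=x(b)$ and $U=u\cdot x$. Then:
\begin{itemize}
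\item[\rm(F1)] $U\ge(1-5\epsilon)\,\tau\,\OPT(u)$.
\item[\rm(F2)] $f_H(x)\le1-\alpha/2$.
\item[\rm(F3)] If $0<x_k\le1-\theta$, then $u_k\le4\mu U$, and $\partial_kf_H(z)\le\mu(1+f_H(z))$ for all $z\in[0,1]^K$.
\item[\rm(F4)] If $x_k>0$ and $b'=b+je_k$ is a profile with $j\ge1$, then $x_k(b')\ge\max\{\eta,(1-2\theta)x_k\}$. If $j\ge w$, then also $x_k(b')\ge1-3\theta$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:alg}
For every fixed $\epsilon>0$, {\sc N-KP} has a deterministic polynomial-time $(\tau_p-\epsilon)$-approximation algorithm.
\end{corollary}

The proofs use two further lemmas.

\begin{lemma}\label{lem:core}
There is a candidate of the form $(H,\one_S)$ with $f_H(\one_S)\le1-\alpha$ and $u\cdot\one_{H\cup S}\ge(1-\epsilon)\OPT(u)$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^K$ be rational, and suppose $u_k\le\bar u$ whenever $0<y_k<1$. In polynomial time we can round the fractional coordinates of $y$ to obtain $X\in\{0,1\}^K$ with $f_H(X)\le f_H(y)$ and $u\cdot X\ge u\cdot y-2\bar u$.
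\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Let $(H,y)$ be the candidate from Step~1, and let $P=P_H(y)$. The candidates $(\{k\},0)$ show that $F\ge\max_ku_k/2\ge1/2$.

\smallskip\noindent{\bf (F1).}
Scale the vector $\one_S$ of Lemma~\ref{lem:core} by $\tau$. By (G2), the resulting candidate has penalty at most $e^{-\Lambda\alpha/2}\le\theta\le\epsilon$. Hence $F\ge(1-2\epsilon)\tau\,\OPT(u)$. Step~2 loses at most $2n\zeta F$, so
\[
U\ge F-\xi-2n\zeta F\ge(1-3\epsilon)F\ge F/2 .
\]

\noindent{\bf (F2).}
We claim that $P\le\theta$. Otherwise $g_H(y)>1-\alpha\ge1/2$. By convexity, multiplying $y$ by $1-2/\Lambda$ then lowers $g_H$ by at least $1/\Lambda$, and so at least halves the penalty. The new candidate has nonnegative deficit, which gives
\[
F(1+P/2)\ge(1-2/\Lambda)F(1+P)-\xi .
\]
This implies $P\le8/\Lambda+8\xi\le\theta$, a contradiction. Thus $P\le\theta$, and $f_H(x)\le g_H(y)\le1-\alpha/2$.

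For later use, Lemma~\ref{lem:small} now shows that for every $\delta$-small $k$,
\begin{equation}\label{eq:pen}
P_H(z+se_k)\le e^{\mu/2}P_H(z)\le(1+\mu)P_H(z)\qquad(0\le z\le y,\ 0\le s\le1).
\end{equation}

\noindent{\bf (F3).}
Such an agent is $\delta$-small, so Lemma~\ref{lem:small} bounds $\partial_kf_H$. Raise $y_k$ to $1$. By (\ref{eq:pen}), the new deficit is at most $\xi+F\mu\theta-\theta u_k$. As it is nonnegative, $u_k\le\mu F+\xi/\theta\le2\mu F\le4\mu U$.

\smallskip\noindent{\bf (F4).}
The rounded values at $b'$ are $u+\Gamma e_k$, where $\Gamma\ge\epsilon u_k\ge\epsilon$. Let $F'\ge F$ be the new maximum. Let $(H',y')$ be the candidate found at $b'$, with penalty $P'$, and let $x'=\one_{H'}+y'$. Then
\[
F'(1+P')-\xi\le u\cdot x'+\Gamma x'_k\le F(1+P')+\Gamma x'_k,
\]
so $\Gamma x'_k\ge F'-F-\xi$.

Consider any candidate $(H,\tilde y)$ with deficit at most $\xi+E$ at $b$, where $E\ge0$. Write $\tilde x=\one_H+\tilde y$ and $\tilde P=P_H(\tilde y)$. Evaluating this candidate at $b'$ gives $F'\ge F+(\Gamma\tilde x_k-\xi-E)/(1+\tilde P)$. Since $2\xi/\Gamma\le\theta\zeta$, we obtain
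\begin{equation}\label{eq:gain}
x'_k\ge\frac{\tilde x_k}{1+\tilde P}-\frac{E}{\Gamma}-\theta\zeta .
\end{equation}
Taking $\tilde y=y$ and $E=0$, and using $x_k\ge\zeta$, gives $x'_k\ge(1-2\theta)x_k$. If $k\in H$, this proves all of (F4).

Suppose $k\notin H$, and let $z=y-\zeta e_k$. The deficit of $(H,z)$ is nonnegative, so $F(P_H(y)-P_H(z))\le\zeta u_k+\xi$. By convexity, $F\,\partial_kP_H(z)\le(1+\epsilon/10)u_k$. Since $\partial_kP_H=\Lambda P_H\,\partial_kg_H$, inequality (\ref{eq:pen}) and (G4) yield
\[
F\,\partial_kP_H(z+se_k)\le(1+\epsilon/10)^2(1+cs^{1/(2p)})u_k\le
\begin{cases}(1+\epsilon/2)u_k&\mbox{if }s\le5\eta,\\ 2(1+c)u_k&\mbox{if }s\le1.\end{cases}
\]
We apply (\ref{eq:gain}) twice more. In both cases $\tilde P\le2\theta$, by (\ref{eq:pen}).
\begin{itemize}
\item Raise $y_k$ to $\tilde x_k=\max\{y_k,4\eta\}$. By the first bound, we may take $E=\tilde x_k\epsilon u_k/2\le\tilde x_k\Gamma/2$. Hence $x'_k\ge(1/2-3\theta)\tilde x_k\ge\eta$.
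\item Raise $y_k$ to $1$. By the second bound, we may take $E=2(1+c)u_k$. If $j\ge w$, then $E/\Gamma\le\theta/2$, and hence $x'_k\ge1-3\theta$.
\end{itemize}
Finally, $x'_k\ge\eta\ge\zeta$, so Step~2 leaves this coordinate unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Take $\mu=\epsilon/10$, and raise every $x_k>1-\theta$ to $1$. The load becomes at most $(1-\theta)^{-p}(1-\alpha/2)\le1$. Apply Lemma~\ref{lem:round} with $\bar u=4\mu U$. The resulting set is feasible and has value at least $(1-\epsilon)U\ge(1-7\epsilon)\tau\,\OPT(v)$. Now rescale $\epsilon$.
\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $h_j=\sum_{k\in H}d_{kj}$ and $\kappa_{j,i}(y)=\sum_{k\notin H}y_kd_{kj}^i$. With $\mathcal P$ ranging over the partitions of $\{1,\dots,r\}$, define
\[
G_{jr}(y)=\sum_{\mathcal P}\tau^{|\mathcal P|}\sum_{I\in\mathcal P}\frac{|I|}{r}\Big(\frac{\kappa_{j,|I|}(y)}{\tau}\Big)^{r/|I|},
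\qquad
g_H=\frac1{R_H}\sum_{j=1}^m\sum_{r=1}^p\binom prh_j^{p-r}G_{jr}.
\]
All exponents $r/|I|$ lie in $[1,p]$. This gives convexity, differentiability and (G3).

Let $X$ have independent $0/1$ coordinates with mean $y$, and let $L_j=\sum_{k\notin H}d_{kj}X_k$. Then $f_H(y)$ is given by the formula for $g_H$ with $\E L_j^r$ in place of $G_{jr}$. Expand $L_j^r$ and group the terms according to which indices coincide. This gives
\[
\E L_j^r\le\sum_{\mathcal P}\prod_{I\in\mathcal P}\kappa_{j,|I|}(y)\le G_{jr}(y),
\]
where the second step is the inequality of arithmetic and geometric means with weights $|I|/r$. This proves (G1). For (G2), use $(\sum_{k\in S}d_{kj}^i)^{r/i}\le(\sum_{k\in S}d_{kj})^r$ and $M_r(\tau)\le1$.

It suffices to prove (G4) for each $G_{jr}$. Put $a=d_{kj}$. The one-block partition contributes $a^r$ to $\partial_kG_{jr}$, independently of $y$. Every other contribution is a constant multiple of $\kappa^\beta a^i$, where $\kappa=\kappa_{j,i}(y)$ and $\beta=r/i-1\in[1/p,p]$. Adding $se_k$ to $y$ replaces $\kappa$ by $\kappa+sa^i\le\max\{(1+\sqrt s)\kappa,\,2\sqrt s\,a^i\}$. Therefore
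\[
(\kappa+sa^i)^\beta a^i\le(1+\sqrt s)^p\kappa^\beta a^i+2^ps^{1/(2p)}a^r .
\]
Summing the contributions and using $a^r\le\partial_kG_{jr}(y)$ proves (G4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Suppose $\Psi$ is convex on $\R_{\ge0}^K$ and $\Psi(\lambda z)\le\lambda^p\Psi(z)$ for $\lambda\ge1$. Then for $0<s<1$,
\[
\Psi(z+e_k)\le(1-s)\Psi\Big(\frac z{1-s}\Big)+s\Psi\Big(\frac{e_k}s\Big)\le(1-s)^{1-p}\Psi(z)+s^{1-p}\Psi(e_k).
\]
Choose $s$ with $(1-s)^{1-p}\le1+\nu$, and then $\delta$ with $s^{1-p}\tau^{-p}\delta\le\nu$.

For the first claim, take $\Psi=g_H$. By (G3) and (G2), $g_H(e_k)\le\tau^{-p}\delta$. For the second, take $\Psi(z)=(\Phi(\one_H+z)-\Phi(\one_H))/R_H$, which has $\Psi(e_k)\le\delta$. Let $X$ round $y$ independently outside $H\cup\{k\}$ and be zero elsewhere. Then $\partial_kf_H(y)=\E[\Psi(X+e_k)-\Psi(X)]$ and $\E\,\Psi(X)\le f_H(y)$, and the claim follows.
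\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $S^*$ be optimal for $u$, and let $\ell=\lceil p/\delta\rceil$. If $|S^*|\le q\ell$, take $H=S^*$ and $S=\emptyset$. Otherwise, sort $S^*$ by nonincreasing $a_k=f(S^*)-f(S^*\setminus\{k\})$. Split it into $q$ classes by position modulo $q$, and discard a class $Z$ of least value. Let $H$ be the remaining agents among the first $q\ell$, and let $S$ be the other remaining agents. The bound on the value follows.

Write $a(Z)=\sum_{k\in Z}a_k$ and $s=B-f(H\cup S)$. A monomial contains at most $p$ agents, so $s\ge f(S^*)-f(S^*\setminus Z)\ge a(Z)/p$. Each $k\in S$ is preceded by at least $\ell$ members of $Z$. Hence
\[
f(H\cup\{k\})-f(H)\le a_k\le a(Z)/\ell\le\delta s\le\delta R_H,
\]
and $k$ is $\delta$-small. Charging each $k\in S$ to the nearest preceding member of $Z$ gives
\[
r:=f(H\cup S)-f(H)\le a(S)\le q\,a(Z)\le pqs .
\]
Since $R_H=r+s+1/2$, we get $f_H(\one_S)=r/R_H\le1-\alpha$.
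\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
This is the exchange argument of \cite{KPRS}. Take two fractional coordinates $j,k$, and let $a_j,a_k$ be the corresponding partial derivatives of $f_H$. If one is zero, raise that coordinate to $1$.

Otherwise, assume $u_j/a_j\ge u_k/a_k$. Add $s(e_j/a_j-e_k/a_k)$ to $y$, with $s>0$ as large as possible within $[0,1]^K$. The value does not fall, and $f_H$ changes by $-s^2\partial_j\partial_kf_H/(a_ja_k)\le0$. One of the two coordinates is now integral. Round the other down to a multiple of $1/n$, which keeps the numbers short.

After at most $n$ steps, with total loss at most $\bar u$, at most one coordinate is fractional. Set it to $0$.
\end{proof}

\section{Monotone Approximation Algorithm for N-KP}\label{sec:mon}

\subsection{Basic Idea}

We give every line $(k,b_{-k})$ one threshold, and serve $k$ when his fraction reaches it. Each profile needs the thresholds of its $n$ lines to look random for its own value and load. By (F4), a threshold matters to only $w$ profiles, a constant number. We use this in three ways.

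First, a tiny positive fraction occurs only at the lowest level of a line where the fraction is positive. We may reject the agent there without harming monotonicity, so tiny fractions can be rounded last. Second, we fix the thresholds in a constant number of stages, each of which changes the load almost linearly. Third, a stage only has to balance two weighted sums at each profile. This is a discrepancy problem of exponential size but bounded degree, and it can be solved locally.

\subsection{Approximation Algorithm}

The following lemma, proved at the end of the section, carries out one stage.

\begin{lemma}\label{lem:hat}
For every integer $w\ge1$ and $\gamma\in(0,1)$ there is an integer $\Delta$ with the following property. Suppose a subroutine assigns, to every instance of size at most $N$ and every profile $b$, a set $A(b)\subseteq K$ and weights $h^1_k(b),h^2_k(b)\ge0$ for $k\in A(b)$. Suppose that on each line $(k,b_{-k})$, the profiles with $k\in A(b)$ lie within $w$ consecutive levels.

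Then there is an algorithm that, given an instance, a line and a string of length $\poly(N)$, computes a sign $\sigma(k,b_{-k})\in\{-1,1\}$ in polynomial time with polynomially many calls to the subroutine. For all but a fraction $\gamma2^{-N}$ of the strings,
\begin{equation}\label{eq:hat}
\Big|\sum_{k\in A(b)}\sigma(k,b_{-k})\,h^i_k(b)\Big|\le\gamma\sum_{k\in A(b)}h^i_k(b)+\Delta\max_{k\in A(b)}h^i_k(b)
\end{equation}
holds simultaneously for all instances, all profiles with $A(b)\ne\emptyset$, and $i=1,2$.
\end{lemma}

\noindent{\bf Thresholds.}
Let $D\ge1/(\theta\eta)$ be a constant power of two. Let $\hat x_k(b)$ be the largest value of $x_k$ on the line $(k,b_{-k})$ at levels up to $b_k$. Define
\[
\pi_k(b)=\min\Big\{1,\ \frac1D\Big\lceil\frac{D\,\hat x_k(b)}{1-3\theta}\Big\rceil\Big\},
\qquad
\lambda_k(b)=\begin{cases}x_k(b)/\pi_k(b)&\mbox{if }0<x_k(b)<\eta,\\1&\mbox{otherwise.}\end{cases}
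\]
Call $k$ {\em active} at $b$ if $0<\pi_k(b)<1$. The following facts hold on every line.
\begin{itemize}
\item[(a)] $\pi_k$ is nondecreasing, and $k$ is active only within $w$ consecutive levels.
\item[(b)] If $\lambda_k<1$, then $k$ is active, $\pi_k=0$ at all lower levels, and $\lambda_k=1$ at all higher levels.
\item[(c)] $x_k\le\lambda_k\pi_k\le(1+7\theta)x_k$.
\item[(d)] If $k$ is active, then $0<x_k<1-3\theta$, so (F3) applies.
\end{itemize}
Indeed, (F4) gives $x_k\le\hat x_k\le x_k/(1-2\theta)$. So $\pi_k=0$ when $x_k=0$, and otherwise $x_k\le\pi_k\le(1+6\theta)x_k+\theta\eta$. Also $\pi_k=1$ when $x_k\ge1-3\theta$. These bounds give (c) and (d), and with (F4) they give (a) and (b).

Each line keeps an interval $T\subseteq\{1,\dots,D\}$ of possible thresholds, initially the whole range. These intervals define a current fractional allocation at every profile:
\[
y_k(b)=\lambda_k(b)\cdot\frac{|\{t\in T:t\le D\pi_k(b)\}|}{|T|},\qquad\mbox{where $T$ is the interval of }(k,b_{-k}).
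\]
Initially $y_k=\lambda_k\pi_k$. Writing $H=H(b)$ and $U=u\cdot x(b)$, fact (c) and (F2) show that initially
\begin{equation}\label{eq:init}
U\le u\cdot y\le2U,\qquad f_H(y)\le(1+7\theta)^p(1-\alpha/2)\le1-\alpha/4 .
\end{equation}
Only active coordinates can change. Let $\bar y_k=\lambda_k$ for active $k$, and $\bar y_k=\pi_k$ otherwise. Active agents have $\pi_k\ge1/D$, so at all times
\begin{equation}\label{eq:bar}
y\le\bar y,\qquad u\cdot\bar y\le2DU,\qquad f_H(\bar y)\le D^p .
\end{equation}

\noindent{\bf Colors.}
Let $J=\lceil16p^4D^p(\log_2D)/\alpha\rceil$. At a profile $b$, the {\em weight} of a monomial of $f_H$ is its value at $\bar y$, including its coefficient. The weight of a pair of active agents is the total weight of the monomials containing both. The pairs have total weight at most $p^2D^p$.

Go through the active agents in order. Give each a label $\chi_b(k)\in\{1,\dots,J\}$ that minimizes the weight of his pairs with earlier agents of that label. A monomial {\em clashes} if it contains two active agents with the same label. The clashing monomials have total weight at most $p^2D^p/J$.

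These labels depend on the agent's own bid, so we convert them into colors of lines. The {\em phase} of a profile $b$ is $\sum_jb_j\bmod w$. By (a), a line has at most one profile of each phase at which its agent is active. The {\em color} of the line is the vector in $\{0,\dots,J\}^w$ that lists the agent's label for each phase, with $0$ if there is none. All lines through $b$ record $\chi_b$ in the same entry. Consequently, if two agents active at $b$ have lines of the same color, they have the same label at $b$.

\smallskip\noindent{\bf Stages.}
We run $\log_2D$ stages for each color, so there are $Q=(J+1)^w\log_2D$ stages. In a stage, each line of the current color receives a sign. It keeps the lower half of its interval if the sign is $+1$, and the upper half otherwise.

Let $A(b)$ be the set of agents active at $b$ whose lines have the current color. For $k\in A(b)$, the stage changes $y_k(b)$ by $\sigma(k,b_{-k})\,a_k(b)$, where $a_k(b)\in[0,\bar y_k]$ is determined before the stage. We obtain the signs from Lemma~\ref{lem:hat}, with weights
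\begin{equation}\label{eq:weights}
h^1_k(b)=a_k(b)\,\partial_kf_{H(b)}(y(b)),\qquad h^2_k(b)=a_k(b)\,u_k .
\end{equation}
Finally, set $\gamma=\alpha/(16pD^pQ)$, let $\Delta$ be the constant of Lemma~\ref{lem:hat}, and run {\sf Frac} with $\mu=\gamma/(2\Delta)$. This is not circular, because $w,D,J,Q,\gamma$ and $\Delta$ do not depend on $\mu$.

\begin{algorithm}[htb]
\caption{${\sf Mono}[b]$ with string $\omega=(\omega_1,\dots,\omega_Q)$}
\begin{algorithmic}[1]
\FOR{$s=1,\dots,Q$}
\STATE Halve the intervals of the lines of the current color, using Lemma~\ref{lem:hat} with weights (\ref{eq:weights}) and string $\omega_s$
\ENDFOR
\STATE Round $y(b)$ by Lemma~\ref{lem:round} to a set $S(b)$
\STATE If $S(b)$ is infeasible, replace it with $\emptyset$
\STATE Output the agents $k$ who belong to $S(b'_k,b_{-k})$ for every level $b'_k\ge b_k$
\end{algorithmic}
\end{algorithm}

The description refers to all lines and profiles, but we evaluate it on demand. One sign in stage $s$ requires the weights at polynomially many profiles. Each of these requires polynomially many calls to {\sf Frac} and polynomially many signs from earlier stages. The recursion has constant depth $Q$, so the running time is polynomial.

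\subsection{Analysis}

\begin{theorem}\label{thm:main}
Fix an integer $p\ge2$ and $\epsilon=1/q\le1/10$. On {\sc N-KP} with public demands, {\sf Mono} runs in polynomial time and uses a string $\omega$ of length $\poly(N)$.
\begin{itemize}
\item[\rm(i)] For every $\omega$, it is monotone and its output is feasible.
\item[\rm(ii)] For all but a fraction $2^{-N}$ of the strings $\omega$, its output has value at least $(1-8\epsilon)\tau_p\,\OPT(v)$ for every instance of size at most $N$ and every bid vector $v$.
\end{itemize}
\end{theorem}

We may fix one string as in (ii), or draw the string at random. Rescaling $\epsilon$ and applying Theorem~\ref{thm:ic} gives:

\begin{corollary}\label{cor:main}
For every fixed integer $p\ge2$ and $\epsilon>0$, {\sc N-KP} with public demands has a deterministic truthful $(\tau_p-\epsilon)$-approximation mechanism that runs in polynomial time with polynomial advice. Without advice, it has a universally truthful polynomial-time mechanism that is always feasible and attains this ratio with probability at least $1-2^{-N}$.
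\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~6 makes the rule monotone, and its output is a subset of the feasible set $S(b)$. This proves (i).

For (ii), fix $\omega_1,\dots,\omega_{s-1}$. The weights of stage $s$ are then determined, and Lemma~\ref{lem:hat} applies by (a). Since $Q\gamma\le1$, all but a fraction $2^{-N}$ of the strings satisfy (\ref{eq:hat}) in every stage. Fix such a string, an instance and a profile $b$.

\smallskip\noindent{\bf Value.}
By (\ref{eq:bar}) and (F3), the weights $h^2_k$ sum to at most $2DU$, and each is at most $4\mu U$. So a stage changes $u\cdot y$ by at most $(2\gamma D+4\Delta\mu)U\le4\gamma DU$. Since $4\gamma DQ\le\epsilon$, the final vector satisfies $u\cdot y\ge(1-\epsilon)U$.

\smallskip\noindent{\bf Load.}
Split the change of $f_H(y)$ in a stage into its linear part $\sum_k\sigma(k,b_{-k})h^1_k$ and a remainder. By (\ref{eq:bar}) and (F3),
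\[
\sum_kh^1_k\le\sum_k\bar y_k\,\partial_kf_H(\bar y)\le pD^p,\qquad \max_kh^1_k\le\mu(1+D^p).
\]
So the linear part is at most $\gamma pD^p+\Delta\mu(1+D^p)\le2\gamma pD^p$. Over all stages, the linear parts add up to at most $\alpha/8$.

A monomial containing at most one agent of $A(b)$ contributes no remainder. A monomial containing two of them clashes. Its change is at most its weight in absolute value, and its linear part is at most $p$ times its weight. Moreover, a monomial meets $A(b)$ in at most $p\log_2D$ stages. The remainders therefore add up to at most
\[
(p+1)\cdot p\log_2D\cdot\frac{p^2D^p}{J}\le\frac\alpha8 .
\]
Together with (\ref{eq:init}), this gives $f_H(y)\le1$ after the last stage.

\smallskip\noindent{\bf The final steps.}
Fractional coordinates of the final $y$ are active, so Lemma~\ref{lem:round} applies with $\bar u=4\mu U$. The set $S(b)$ is feasible, so Step~5 changes nothing. By (F1), its value is at least
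\[
(1-\epsilon-8\mu)U\ge(1-2\epsilon)U\ge(1-8\epsilon)\tau\,\OPT(v).
\]

It remains to show that Step~6 removes nobody. Each line now has a single threshold $t$. If $k\in S(b)$, then $y_k(b)>0$, so $t\le D\pi_k(b)$ and $\pi_k(b)>0$. Let $b'$ be a higher profile on the same line. By (a) and (b), $t\le D\pi_k(b')$ and $\lambda_k(b')=1$. Hence $y_k(b')=1$. Step~4 preserves integral coordinates, and Step~5 changes nothing at $b'$ either. So $k\in S(b')$.
\end{proof}

We now prove the balancing lemma.

\begin{proof}[Proof of Lemma~\ref{lem:hat}]
Choose $\Delta$ so large that, with $d=2w\Delta$,
\[
\gamma\Delta/2\ge4w+1,\qquad 4d^6e^{-\gamma^2\Delta/8}\le1 .
\]

\noindent{\bf Cells.}
For each $b$ and $i$, sort $A(b)$ by nonincreasing $h^i_k(b)$, breaking ties by index. Cut the list into consecutive blocks of $\Delta$ agents, the last of which may be incomplete. The lines $(k,b_{-k})$ of a complete block form a {\em cell}, named by $b$, $i$ and the block number. A line lies in at most $2w$ cells, which we can find by scanning its levels. A cell meets at most $d$ other cells.

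It suffices to make the signs in every cell sum to at most $\gamma\Delta$ in absolute value. Indeed, a cell with smallest weight $h^-$ and largest weight $h^+$ then contributes at most $\gamma\Delta h^-+\Delta(h^+-h^-)$ to the left side of (\ref{eq:hat}). An incomplete block contributes at most $\Delta h^+$. The terms $\gamma\Delta h^-$ sum to at most $\gamma\sum_kh^i_k$, and the other terms telescope to at most $\Delta\max_kh^i_k$.

\smallskip\noindent{\bf First pass.}
For each phase and each $i$, a line lies in at most one cell. Define the {\em rank} of a line as the vector in $\{0,\dots,\Delta\}^{2w}$ that lists its positions in these cells, with $0$ where there is no cell. Lines in a common cell have distinct ranks.

Give each line a coin in $\{-1,1\}$, and process the ranks in lexicographic order. A cell is {\em stopped} once its assigned signs sum to at least $\gamma\Delta/2$ in absolute value. When a line's rank is reached, the line is {\em postponed} if it lies in a stopped cell. Otherwise it takes its coin as its sign.

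A cell gains at most one sign per rank, and none after it stops. So every cell ends this pass with a sum below $\gamma\Delta/2+1$ in absolute value. The number of ranks and the degrees are constants. Hence the outcome for a line is determined by the coins in a fixed neighborhood of at most $c_0$ lines, where $c_0$ depends only on $w$ and $\Delta$.

\smallskip\noindent{\bf Second pass.}
Join two postponed lines if they share a cell. The postponed lines of any cell then lie in one connected component. We use the Beck--Fiala theorem \cite{BF}: if every element of a set system lies in at most $r$ sets, one can compute in polynomial time signs whose sum on each set is less than $2r$ in absolute value.

Apply it to each component, listed in a canonical order, with $r=2w$. Every cell then has total sum at most $\gamma\Delta/2+1+4w\le\gamma\Delta$ in absolute value, as required.

To compute the sign of a postponed line, we explore its component. Let $z=\poly(N)$ be a parameter chosen below. If the component has more than $z\Delta(d+1)$ lines, we give up and return $+1$. The algorithm thus always runs in polynomial time, and it remains to bound the probability of such a large component.

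\smallskip\noindent{\bf Components are small.}
Let $G$ be the graph on cells in which intersecting cells are adjacent. Every postponed line lies in a stopped cell. A large component therefore gives a set of more than $z(d+1)$ stopped cells that is connected by steps of length at most $2$ in $G$.

From this set we can greedily choose $z$ pairwise disjoint cells that are connected by steps of length at most $3$. Indeed, while fewer than $z$ are chosen, some cell of the set is neither chosen nor adjacent to a chosen cell. By connectivity, one such cell is within distance $3$ of a chosen cell. At most $d^{6z}$ families of this kind contain a given cell, since each is traced by a walk of fewer than $2z$ steps with at most $d^3$ choices per step.

Fix such a family, and suppose first that all coins are independent and uniform. Fix a multiplier $\pm1$ for each of its cells, and add up the cells' partial sums with these multipliers. Whether a line takes its coin depends only on coins of smaller rank. The total is therefore a martingale with $z\Delta$ increments, each bounded by $1$. If all $z$ cells stop, the final total is at least $z\gamma\Delta/2$ for some choice of multipliers. By Azuma's inequality, this has probability at most
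\[
2^z\exp\Big(-\frac{(z\gamma\Delta/2)^2}{2z\Delta}\Big)=\big(2e^{-\gamma^2\Delta/8}\big)^z .
\]

The event that all $z$ cells stop depends on a fixed set of at most $c_0\Delta z$ coins. So the same bound holds for $(c_0\Delta z)$-wise independent coins. To generate these, encode lines as elements of a field of size $2^{\poly(N)}$, evaluate a random polynomial of degree less than $c_0\Delta z$, and take one bit of the result. The string lists the coefficients of this polynomial.

By the choice of $\Delta$, a given cell belongs to a fully stopped family with probability at most $2^{-z}$. There are at most $2^{\poly(N)}$ pairs of an instance and a cell, a bound that does not depend on $z$. A sufficiently large polynomial $z$ thus makes the total failure probability at most $\gamma2^{-N}$.
\end{proof}

\section{Inapproximability for N-KP}\label{sec:hard}

We show that $\tau_p$ cannot be improved, even without incentives.

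\begin{definition}
A {\sc label cover} instance consists of a biregular bipartite graph with sides $\mathcal L,\mathcal R$, alphabets $\Sigma,\Sigma'$, and a map $\psi_{ij}:\Sigma\to\Sigma'$ for each edge $ij$. A labeling of $\mathcal L$ by $\Sigma$ and of $\mathcal R$ by $\Sigma'$ {\em satisfies} $ij$ if $\psi_{ij}$ maps the label of $i$ to the label of $j$.
\end{definition}

For every fixed $\rho>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\rho$ can. This holds with degrees and alphabets of constant size \cite{Raz,Feige,MR}.

\begin{theorem}\label{thm:hard}
For every fixed integer $p\ge2$ and $\epsilon>0$, it is NP-hard to approximate {\sc N-KP} within $\tau_p+\epsilon$, even with unit values and $0/1$ demands. Hence no polynomial-time algorithm with polynomial advice does so, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
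\end{theorem}

\begin{proof}
Create an agent of value $1$ for every pair $(i,s)\in\mathcal L\times\Sigma$. Create a coordinate for every pair $(j,z)$, where $j\in\mathcal R$ and $z$ is a map from $\Sigma'$ to the neighbors of $j$. Agent $(i,s)$ has demand $1$ in coordinate $(j,z)$ if $ij$ is an edge and $z(\psi_{ij}(s))=i$, and demand $0$ otherwise. Let $B=m$, the number of coordinates.

Suppose a labeling satisfies all edges, and select the $|\mathcal L|$ corresponding agents. If $j$ has label $\beta$, then coordinate $(j,z)$ is loaded only by the agent selected at $z(\beta)$. Every load is $1$, so this set is feasible.

Now suppose that no labeling satisfies more than a fraction $\rho$ of the edges. Let $S$ be feasible, with $|S|=t|\mathcal L|$. Fix $j$, and choose $z$ uniformly at random. The load of $(j,z)$ is $Z=\sum_\beta Z_\beta$, where $Z_\beta$ counts the agents $(i,s)\in S$ with $i=z(\beta)$ and $\psi_{ij}(s)=\beta$. The variables $Z_\beta$ are independent and take nonnegative integer values. Define
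\[
t_j=\E Z,\qquad a_j=\max_\beta\E Z_\beta,\qquad r_j=\max_\beta\Pr[Z_\beta>0].
\]
Let $\bar a$ and $\bar r$ be the averages over $j$. By biregularity, the average of $t_j$ is $t$. By feasibility, the average of $\E Z^p$ is at most $1$. In particular, $t\le1$.

Expanding $Z^p$ and using $\E Z_\beta^i\ge\E Z_\beta$ gives
\[
\E Z^p\ge\sum_{\mathcal P}\ \sum_{(\beta_I)_{I\in\mathcal P}\ \mathrm{distinct}}\ \prod_{I\in\mathcal P}\E Z_{\beta_I}\ \ge\ M_p\big(\max\{0,t_j-pa_j\}\big).
\]
The right side is a convex function of $t_j-pa_j$. Averaging over $j$ and applying Jensen's inequality gives $t\le\tau_p+p\bar a$.

To bound $\bar a$, note that $Z_\beta^2\le Z^p$. The Cauchy--Schwarz inequality gives $a_j\le\sqrt{r_j\,\E Z^p}$, and applying it again over $j$ gives $\bar a\le\sqrt{\bar r}$.

To bound $\bar r$, label each $j$ with a $\beta$ attaining $r_j$. Label each $i$ with a uniformly random $s$ such that $(i,s)\in S$, if there is one. For a fraction $\bar r$ of the edges $ij$, some such $s$ maps to the label of $j$. Since $t\le1$, at most a fraction $\sqrt\rho$ of the edges have more than $1/\sqrt\rho$ selected agents at their left end. So the labeling satisfies an expected fraction at least $(\bar r-\sqrt\rho)\sqrt\rho$ of the edges. It follows that $\bar r\le2\sqrt\rho$.

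Altogether $t\le\tau_p+\sqrt2\,p\,\rho^{1/4}$, which is below $\tau_p+\epsilon$ for small $\rho$.
\end{proof}

\section{Mechanism for Convex Quadratic Constraints}\label{sec:quad}

We now take $\Phi(x)=x^\top Wx$, where $W$ is a public positive semidefinite matrix with nonnegative integer entries. This is the model of \cite{KPRS}. After scaling, it includes the loss budget of a radial feeder from the introduction. There, for first-quadrant demands, $W_{jk}$ is $\mathrm{Re}(d_j\overline{d_k})$ times the resistance shared by the supply paths of $j$ and $k$.

\begin{theorem}\label{thm:quad}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for the constraint $x^\top Wx\le B$, with $\tau_2=(\sqrt5-1)/2$ in place of $\tau_p$. This ratio is optimal for polynomial time with polynomial advice, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
Outside Lemma~\ref{lem:env}, Sections~\ref{sec:alg} and~\ref{sec:mon} use only the following facts about $\Phi$. It is convex on $\R^K_{\ge0}$, and it is a polynomial of degree at most $p$ with nonnegative integer coefficients and no constant term. These hold here with $p=2$.

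To prove Lemma~\ref{lem:env}, set the coordinates of $y$ in $H$ to zero and define
\[
R_H\,g_H(y)=2\,\one_H^\top Wy+\sum_kW_{kk}y_k+y^\top Wy .
\]
This function is convex and nondecreasing, and it satisfies (G3). It exceeds $R_Hf_H(y)$ by $\sum_kW_{kk}y_k^2$, which gives (G1). Property (G2) follows from $\sum_{k\in S}W_{kk}\le\one_S^\top W\one_S$ and $\tau_2+\tau_2^2=1$. For $k\notin H$, its $k$th partial derivative is at least $W_{kk}$, and grows by $2sW_{kk}$ when $y_k$ grows by $s$. This gives (G4) with $c=2$.

Optimality follows from Theorem~\ref{thm:hard}, by taking $W$ to be the Gram matrix of the demands.
\end{proof}

\section{Conclusions and Future Work}

For a fixed integer $p\ge2$, the approximation threshold of the norm knapsack problem in unbounded dimension is $\tau_p$. With public demands, a deterministic truthful mechanism comes arbitrarily close to it, given one advice string per input length. That string can be drawn at random once, published, and reused for every auction of that size.

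Three limitations remain. We cannot construct or verify a good string in deterministic polynomial time, although Lemma~\ref{lem:hat} is the only place where it is used. The mechanism does not handle private demands, which Yu and Chau allow in the plane, because a threshold would then matter to more than a constant number of profiles. Finally, the exponent of the running time grows very quickly with $1/\epsilon$, so a practical mechanism with the same guarantee is still to be found.

\end{document}
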